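# Sharp iteration complexity of Dai–Liao projection methods with trial-step secant pairs for strongly monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract**
In this paper, we determine how the iteration count of Dai–Liao methods, combined with the hyperplane projection of Solodov and Svaiter, depends on the strong monotonicity constant $m$ of the equation. The secant pair is taken along the trial step, no restart or truncation is added, and the backtracking parameters and a Lipschitz bound $L\ge\sqrt2$ are held fixed. We consider the descent family, with $p>1/4$ and $q\le0$, that underlies the enhanced methods of Waziri et al. (SeMA J, 2020). It is shown that, for small $m$ and $\epsilon$, each member needs $\Theta(m^{-7/3}\log(1/\epsilon))$ iterations in the worst case to reduce the error by the factor $\epsilon$. No choice of the Dai–Liao parameter that makes the symmetrized search direction matrix positive definite has a smaller exponent. Among all nonnegative choices the best exponent is $2$, and an explicit rule attains it.

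**Keywords** Nonlinear equations · Dai–Liao parameter · Hyperplane projection · Eigenvalue analysis · Worst-case complexity

**Mathematics Subject Classification** 90C30 · 65K05 · 65H10 · 47H05

## 1 Introduction

Monotone systems of equations express the optimality conditions of convex and convex–concave problems, and they also arise in compressive sensing [19]. They have the form

$$F(x)=0,\qquad x\in\mathbf R^n,\tag{1.1}$$

where, for some $m\ge0$,

$$(F(x)-F(y))^T(x-y)\ge m\|x-y\|^2,\qquad\forall x,y\in\mathbf R^n.\tag{1.2}$$

The mapping is called strongly monotone if $m>0$.

Conjugate gradient (CG) directions are attractive for large $n$ because they need only a few stored vectors. The direction of Dai and Liao (DL) [8] is

$$d_{k+1}=-F_{k+1}+\frac{(w_k-t_ks_k)^TF_{k+1}}{d_k^Tw_k}\,d_k,\qquad t_k\ge0,\tag{1.3}$$

where $F_k=F(x_k)$, $s_k$ is the last step along $d_k$, and $w_k$ is the corresponding change in $F$ or a modification of it.

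In unconstrained optimization, Andrei [2] asked for the best choice of $t_k$. Many answers have been derived from the spectrum of the matrix that maps $-F_{k+1}$ to $d_{k+1}$ (see [4,5]). In particular, Babaie-Kafaki and Ghanbari [3] determined when the symmetric part of this matrix is positive definite. They obtained a two-parameter descent family that contains the formulas of Hager and Zhang [9] and Dai and Kou [7].

CG directions have been carried over to (1.1) through the hyperplane projection of Solodov and Svaiter [14], for instance by Cheng [6], Xiao and Zhu [19], Abubakar and Kumam [1] and Waziri et al. [16]. Waziri, Ahmed, Sabi'u and Halilu [17] combined the eigenvalue analysis of [3] with the modified secant equations of [18,20]. This produced two enhanced methods, EDLM1 and EDLM2.

Convergence of such methods is usually deduced from sufficient descent and an upper bound on $\|d_k\|$; see [10,17] and the unified analysis of Ou and Li [12]. Recently, Kimiaei et al. [11] proved an $O(\epsilon^{-2})$ complexity bound, and linear convergence under an error bound, for directions that are rescaled and forced to satisfy an angle condition. Without such safeguards, the constants in these arguments deteriorate as $m\to0$. For the descent family, the usual norm bound leads to $O(m^{-5}\log(1/\epsilon))$ iterations, and a finer estimate of each single step leads to $O(m^{-3}\log(1/\epsilon))$ (see Remark 3.1). We know of no earlier work that determines the true order.

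The eigenvalue analysis secures descent by making $t_k$ large. Here, motivated by [17], we ask what this guarantee costs in a projection method. We use the line search of [17] and secant pairs along the trial step, and we fix a Lipschitz bound $L\ge\sqrt2$. For small $m$ and $\epsilon$, the answer is as follows.

- Every member of the descent family with $p>1/4$ and $q\le0$ has worst-case complexity of exact order $m^{-7/3}\log(1/\epsilon)$, whatever the weight of the secant correction.
- No rule for $t_k$ that satisfies the eigenvalue condition does better.
- Among all rules with $t_k\ge0$, the best order is $m^{-2}\log(1/\epsilon)$.

By comparison, the same projection scheme with $d_k=-F_k$ needs $O(m^{-1}\log(1/\epsilon))$ iterations, as the extragradient method does [15]. Even the contraction $x\mapsto x-mL^{-2}F(x)$ needs only $O(m^{-2}\log(1/\epsilon))$.

The slow runs consist of directions that stay nearly orthogonal to the residual. They resemble those that Powell [13] described for the Fletcher–Reeves method. The main difficulty lies in the upper bound, because reversals of the direction can make the angle worse. We show that monotonicity excludes repeated reversals when the cosine of this angle is well below $m^{2/3}$.

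Section 2 describes the methods and estimates a single step. The upper bounds are proved in Sect. 3 and the lower bounds in Sect. 4. Section 5 concludes the paper.

## 2 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm, and $F$ satisfies (1.2) and

$$\|F(x)-F(y)\|\le L\|x-y\|,\qquad\forall x,y\in\mathbf R^n.\tag{2.1}$$

Given a trial point $z_k=x_k+\alpha_kd_k$, the projection step of [14] is

$$x_{k+1}=x_k-\lambda_kF(z_k),\qquad\lambda_k=\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}.\tag{2.2}$$

In [17], the vector $s_k$ is written both as $x_{k+1}-x_k$ and as $\alpha_kd_k$. These vectors differ after the projection. The eigenvalue analysis of (1.3) requires $s_k$ to be parallel to $d_k$, so we use the trial-step pair, as in [11]:

$$s_k=z_k-x_k=\alpha_kd_k,\qquad y_k=F(z_k)-F_k.\tag{2.3}$$

For constants $\xi,\nu\ge0$, let

$$w_k=y_k+\nu s_k+\xi\frac{\max\{\varsigma_k,0\}}{\|s_k\|^2}s_k,\qquad \varsigma_k=\|F_k\|^2-\|F(z_k)\|^2+s_k^T(F_k+F(z_k)).\tag{2.4}$$

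The two modified secant vectors used in [17] correspond to $\nu=0$ and differ only in the value of $\xi$. The shift $\nu s_k$ is the usual device for treating $m=0$ [10,21]. We put

$$\mu=m+\nu$$

and assume $0<\mu\le1$.

**Algorithm 2.1** Dai–Liao projection method

**Step 0:** Take $x_0\in\mathbf R^n$ and $\sigma,\rho\in(0,1)$. Put $d_0=-F_0$ and $k=0$. Stop if $F_0=0$.

**Step 1:** Let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ such that

$$-F(x_k+\alpha d_k)^Td_k\ge\sigma\alpha\|d_k\|^2.\tag{2.5}$$

**Step 2:** Put $z_k=x_k+\alpha_kd_k$ and obtain $x_{k+1}$ from (2.2). Stop if $F_{k+1}=0$.

**Step 3:** Select $t_k\ge0$ and obtain $d_{k+1}$ from (1.3), (2.3) and (2.4).

**Step 4:** Increase $k$ by one and return to **Step 1**.

All statements below refer to iterations before the algorithm stops. We write

$$u_k=\frac{d_k}{\|d_k\|},\quad g_k=\frac{F_k}{\|F_k\|},\quad\ell_k=\|s_k\|,\quad c_k=-u_k^Tg_k,\quad\chi_k=-u_k^Tg_{k+1}.$$

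Thus $c_k$ is the cosine of the angle between $d_k$ and $-F_k$, and $c_0=1$. We also decompose

$$w_k=\ell_k(r_ku_k+h_k),\qquad h_k^Tu_k=0,\qquad\tau_k=\|h_k\|/r_k.$$

**Lemma 2.1** *If $c_k>0$, then iteration $k$ is well defined, and*

$$r_k\ge\mu,\qquad0\le u_k^Ty_k/\ell_k\le r_k,\qquad\|h_k\|\le L,\qquad\tau_k\le L/\mu.\tag{2.6}$$

*Moreover,*

$$\frac{d_{k+1}}{\|F_{k+1}\|}=B_ku_k-(g_{k+1}+\chi_ku_k),\qquad B_k=\frac{h_k^Tg_{k+1}+t_k\chi_k}{r_k}.\tag{2.7}$$

*The number $D_k=\|d_{k+1}\|/\|F_{k+1}\|$ satisfies*

$$D_k^2=B_k^2+1-\chi_k^2,\qquad -\frac{F_{k+1}^Td_{k+1}}{\|F_{k+1}\|^2}=1-\chi_k^2+B_k\chi_k,\tag{2.8}$$

*and the last quantity equals $c_{k+1}D_k$ when $d_{k+1}\neq0$.*

*Proof* Since $-F_k^Td_k>0$, continuity gives (2.5) for all small $\alpha$. Then (2.5) implies $F(z_k)\ne0$.

The vector $w_k-y_k$ is a multiple of $s_k$ with coefficient at least $\nu$. Hence $h_k$ is the component of $y_k/\ell_k$ orthogonal to $u_k$, and (2.6) follows from (1.2) and (2.1). In particular, $d_k^Tw_k>0$.

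Substitution in (1.3) gives (2.7). Finally, $g_{k+1}+\chi_ku_k$ is orthogonal to $u_k$ and has squared norm $1-\chi_k^2$, which gives (2.8). ∎

### 2.1 The descent family

The direction (1.3) equals $-H_kF_{k+1}$, where

$$H_k=I-\frac{s_kw_k^T}{s_k^Tw_k}+t_k\frac{s_ks_k^T}{s_k^Tw_k}.$$

By [3] and [17, Theorem 2.1], the matrix $(H_k+H_k^T)/2$ is positive definite exactly when

$$t_k>\frac14\left(\frac{\|w_k\|^2}{s_k^Tw_k}-\frac{s_k^Tw_k}{\|s_k\|^2}\right)=\frac{r_k\tau_k^2}{4}.\tag{2.9}$$

We call (2.9) the *eigenvalue condition*. It holds for every rule of the form

$$t_k=p_k\frac{\|w_k\|^2}{s_k^Tw_k}=p_kr_k(1+\tau_k^2),\qquad\frac14<\underline p\le p_k\le\bar p,\tag{2.10}$$

where $\underline p$ and $\bar p$ are constants.

*Remark 2.1* The two-parameter family of [3] is

$$t_k=p\frac{\|w_k\|^2}{s_k^Tw_k}-q\frac{s_k^Tw_k}{\|s_k\|^2}.\tag{2.11}$$

For $p>1/4$ and $q\le0$, it has the form (2.10) with $\underline p=p$ and $\bar p=p-q$. The untruncated formulas of [9] and [7] correspond to $p_k=2$ and $p_k=1$.

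In [17, (2.25), (2.52)], the DL parameter is multiplied by a spectral coefficient. With the choices [17, (2.47), (2.55)], the product is (2.11) for both enhanced methods. The displays [17, (2.49), (2.56)] omit the spectral coefficients. We keep them, since the descent analysis of [17] concerns the matrices that contain them.

**Lemma 2.2** *Let $c_k>0$ and let (2.10) hold. There is a constant $a\in(0,1)$, depending only on $\underline p$ and $\bar p$, such that*

$$c_{k+1}D_k\ge a,\qquad c_{k+1}\ge a\max\left\{|\chi_k|,\frac1{1+\tau_k}\right\}.\tag{2.12}$$

*In addition,*

$$D_k\le(1+\bar p)(1+\tau_k+\tau_k^2|\chi_k|).\tag{2.13}$$

*Proof* Put $\omega=(1-\chi_k^2)^{1/2}$ and $X=\tau_k|\chi_k|$. Since $h_k\perp u_k$, we have $|h_k^Tg_{k+1}|\le r_k\tau_k\omega$. Also $\omega X\le(\omega^2+p_kX^2)/(2\sqrt{p_k})$. Hence (2.8) gives $d_{k+1}\ne0$ and

$$c_{k+1}D_k\ge\omega^2-\omega X+p_k\chi_k^2+p_kX^2\ge a_0(1+X^2),\qquad a_0=\frac14\Big(1-\frac1{2\sqrt{\underline p}}\Big)>0.$$

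The inequality $D_k\le1+|B_k|$ gives (2.13). It follows that both $|\chi_k|D_k$ and $D_k/(1+\tau_k)$ are at most

$$(1+\bar p)(1+X+X^2)\le\tfrac32(1+\bar p)(1+X^2).$$

So (2.12) holds with $a=2a_0/(3+3\bar p)$. ∎

### 2.2 A second parameter choice

The second rule takes the nonnegative $t_k$ that makes the coefficient of $d_k$ in (1.3) smallest in absolute value:

$$t_k=\max\left\{0,\frac{w_k^TF_{k+1}}{s_k^TF_{k+1}}\right\},\qquad\text{with }t_k=0\text{ if }s_k^TF_{k+1}=0.\tag{2.14}$$

It need not satisfy (2.9), but it still produces descent directions.

**Lemma 2.3** *Let $c_k>0$ and let (2.14) hold. Then $c_{k+1}D_k\ge1$ and*

$$c_{k+1}\ge|\chi_k|+\frac{\mu}{2+L}(1-|\chi_k|).\tag{2.15}$$

*Proof* Write $d_{k+1}/\|F_{k+1}\|=-g_{k+1}+bu_k$. If $t_k>0$, then $b=0$. Otherwise $b=w_k^Tg_{k+1}/(u_k^Tw_k)$ and $(w_k^Tg_{k+1})(u_k^Tg_{k+1})\le0$.

In both cases $b\chi_k\ge0$ and $|b|\le1+L/\mu$. Therefore $c_{k+1}D_k=1+|b||\chi_k|\ge1$, and

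$$c_{k+1}\ge\frac{1+|b||\chi_k|}{1+|b|}=|\chi_k|+\frac{1-|\chi_k|}{1+|b|}.$$

Since $\mu\le1$, this proves (2.15). ∎

By induction, Algorithm 2.1 is well defined under either (2.10) or (2.14). In both cases $c_k>0$ for all $k$, and $\|d_k\|/\|F_k\|$ is bounded below by $a$ or by $1$, respectively.

## 3 Convergence result

The analysis uses the following assumptions.

**Assumption 3.1** The mapping $F$ satisfies (1.2) and (2.1), and $0<\mu=m+\nu\le1$.

**Assumption 3.2** There is a point $x^*$ with $F(x^*)=0$.

A *constant* is a positive number that depends only on $L,\sigma,\rho$ and, under (2.10), on $\underline p,\bar p$. In particular, it does not depend on $n,m,\nu,\xi,x_0$ or $k$. We write $X\lesssim Y$ if $X\le CY$ for a constant $C$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$.

The first lemma shows that the trial step is of order $c_k$, whereas the iterate moves only by order $c_k^2$.

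**Lemma 3.1** *Let Assumption 3.1 hold, and suppose that $c_k>0$ and $\|d_k\|\gtrsim\|F_k\|$. Then*

$$\|F(z_k)\|\asymp\|F_k\|,\quad\ell_k\asymp c_k\|F_k\|,\quad\lambda_k\asymp c_k^2,\quad\|x_{k+1}-x_k\|\asymp c_k^2\|F_k\|,\tag{3.1}$$

*and, for a constant $C_1$,*

$$|\chi_k-c_k|\le\|g_{k+1}-g_k\|\le C_1c_k^2.\tag{3.2}$$

*Proof* By (2.5) and monotonicity,

$$\sigma\ell_k\le-F(z_k)^Tu_k\le\min\{c_k\|F_k\|,\|F(z_k)\|\}.\tag{3.3}$$

Since $\|F(z_k)-F_k\|\le L\ell_k$, each of $\|F_k\|$ and $\|F(z_k)\|$ is at most $1+L/\sigma$ times the other.

If $\alpha_k=1$, then $\ell_k=\|d_k\|\gtrsim c_k\|F_k\|$. Otherwise the step $\alpha_k/\rho$ was rejected, so

$$c_k\|F_k\|-L\ell_k/\rho<\sigma\ell_k/\rho.$$

In either case (3.3) gives $\ell_k\asymp-F(z_k)^Tu_k\asymp c_k\|F_k\|$. The rest of (3.1) follows from (2.2). Finally, (3.2) follows from (2.1) and the inequality $\|g_{k+1}-g_k\|\le2\|F_{k+1}-F_k\|/\|F_k\|$. ∎

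The next lemma is the basic estimate of [14], with the strong monotonicity term retained.

**Lemma 3.2** *Let Assumption 3.2 and the hypotheses of Lemma 3.1 hold. Then*

$$\|x_{k+1}-x^*\|^2=\|x_k-x^*\|^2-\lambda_k^2\|F(z_k)\|^2-2\lambda_kF(z_k)^T(z_k-x^*),\tag{3.4}$$

*and consequently*

$$\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2\gtrsim c_k^4\|F_k\|^2+mc_k^2\|x_k-x^*\|^2.\tag{3.5}$$

*Proof* To obtain (3.4), expand the square in (2.2) and use $F(z_k)^T(x_k-z_k)=\lambda_k\|F(z_k)\|^2$. Next, $F(z_k)^T(z_k-x^*)\ge m\|z_k-x^*\|^2$. By (3.3) and (2.1), $\ell_k\le(L/\sigma)\|z_k-x^*\|$, and so $\|x_k-x^*\|\lesssim\|z_k-x^*\|$. Now (3.5) follows from (3.1). ∎

*Remark 3.1* Under (2.10), the bound (2.13) gives $\|d_k\|\lesssim\mu^{-2}\|F_k\|$, and sufficient descent then gives $c_k\gtrsim\mu^2$. The second inequality in (2.12) improves this to

$$c_k\gtrsim\mu.\tag{3.6}$$

For $\nu=0$, these two estimates and (3.5) give the orders $m^{-5}$ and $m^{-3}$ mentioned in Sect. 1. We shall show that the mean of $c_k^2$ is in fact at least of order $\mu^{4/3}$.

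For this purpose we compare the difference quotients of $F$ along two nearly opposite segments.

**Lemma 3.3** *Let Assumption 3.1 hold. Let $u,u'$ be unit vectors, let $\ell,\ell'>0$, and put*

$$A=\frac{F(x+\ell u)-F(x)}{\ell},\qquad A'=\frac{F(x'+\ell'u')-F(x')}{\ell'},\qquad\Delta=\|x-x'\|.$$

*Then, for every $\varrho>0$,*

$$\varrho\|A+A'\|\le\ell u^TA+\ell'u'^TA'+L\left(\frac{\varrho^2}{\ell}+\frac{(\varrho+\Delta)^2}{\ell'}+\varrho\|u+u'\|+2\Delta\right).\tag{3.7}$$

*Proof* Choose $v$ with $\|v\|=\varrho$ and $(A+A')^Tv=\varrho\|A+A'\|$. Put

$$v'=v+x-x',\qquad G=F(x+v)-F(x),\qquad G'=F(x+v)-F(x').$$

Monotonicity at the points $x+\ell u$ and $x+v$ gives $(\ell A-G)^T(\ell u-v)\ge0$. Hence

$$A^Tv+G^Tu\le\ell u^TA+L\|v\|^2/\ell.$$

Since $x'+v'=x+v$, the same inequality holds for the primed quantities. Add the two inequalities and use $\|v'\|\le\varrho+\Delta$, together with

$$A'^Tv'\ge A'^Tv-L\Delta,\qquad G^Tu+G'^Tu'\ge-L\varrho\|u+u'\|-L\Delta.$$

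This gives (3.7). ∎

We call step $l$ a *reversal* if $B_l<0$. We also put $\vartheta=a/2$, with $a$ from Lemma 2.2.

**Lemma 3.4** *Let Assumption 3.1 and (2.10) hold. There is a constant $a_1$ with the following property. Suppose that $0<\delta\le a_1\mu^{2/3}$, that $k\le k'$, and that*

$$\vartheta^3\delta\le c_l\le\delta\qquad\text{for }k\le l\le k'.$$

*Then:*

(i) *$c_{l+1}>c_l$ for each step $l\in[k,k')$ that is not a reversal;*

(ii) *at most one step $l\in[k,k')$ is a reversal;*

(iii) *$k'-k+1\lesssim\delta^2/\mu^2$.*

*Proof* We decrease $a_1$ finitely many times, and the implied constants below do not depend on it. Note that

$$\delta\le a_1,\qquad\mu^2/\delta\ge a_1^{-3}\delta^2.\tag{3.8}$$

Let $k\le l<k'$. For small $a_1$, (3.2) gives $0<\chi_l\le1/4$ and $\chi_l\asymp\delta$. Since $c_{l+1}\le\delta$, (2.12) gives $\tau_l\gtrsim1/\delta$ and $D_l\gtrsim1/\delta$. Then (2.13) gives $D_l\lesssim\tau_l^2\delta$. Using (2.6), we obtain

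$$\tau_l\chi_l\gtrsim1,\qquad r_l=\frac{\|h_l\|}{\tau_l}\lesssim\delta,\qquad\frac{\mu^2}{\delta}\lesssim\frac1{\tau_l^2\delta}\lesssim\frac1{D_l}\lesssim\delta.\tag{3.9}$$

By (2.8), $0\le D_l-|B_l|\le1$. So (2.7) yields

$$\|u_{l+1}-u_l\|\le\frac2{D_l}\ \text{ if }B_l\ge0,\qquad\|u_{l+1}+u_l\|\le\frac2{D_l}\ \text{ if }B_l<0.\tag{3.10}$$

*Proof of* (i). If $B_l\ge0$, then (2.8) gives

$$c_{l+1}-\chi_l=\frac{1-\chi_l^2-\chi_l(D_l-B_l)}{D_l}\ge\frac1{2D_l}.$$

By (3.8) and (3.9), we have $C_1\delta^2\le1/(4D_l)$ when $a_1$ is small. Hence (3.2) gives

$$c_{l+1}-c_l\ge\frac1{4D_l}.\tag{3.11}$$

*Proof of* (ii). Suppose that $i<j$ are successive reversals in $[k,k')$, and put $N=j-i$. Sum (3.11) over $i<l<j$, and apply (3.9) at $l=i$ and $l=j$. This gives the first of the following estimates, and (3.9) then gives the other two:

$$\sum_{l=i}^j\frac1{D_l}\lesssim\delta,\qquad\sum_{l=i+1}^j\frac1{\tau_l^2}\lesssim\delta^2,\qquad N\delta\lesssim\frac{\delta^3}{\mu^2}\le a_1^3.\tag{3.12}$$

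Put $\eta=\sqrt{N\delta}$ and $R=\delta\|F_i\|$. For small $a_1$, we have $\delta\le\eta^2\le\eta\le1$.

By (3.1), $\|F_{l+1}-F_l\|\lesssim\delta^2\|F_l\|$. As $N\delta^2\le\delta$, it follows that $\|F_l\|\asymp\|F_i\|$ for $i\le l\le j$. From Lemma 3.1, (3.10) and (3.12), we now obtain, for $i<l\le j$,

$$\ell_i\asymp\ell_l\asymp R,\qquad\|x_l-x_i\|\lesssim\eta^2R,\qquad\|u_l+u_i\|\lesssim\delta,\qquad\|g_{j+1}-g_{i+1}\|\lesssim\delta.\tag{3.13}$$

Apply Lemma 3.3 to the segments $[x_i,z_i]$ and $[x_l,z_l]$, with $\varrho=\eta R$. By (2.6) and (3.9), the numbers $u_i^Ty_i/\ell_i$ and $u_l^Ty_l/\ell_l$ are nonnegative and $\lesssim\delta$. Therefore every term on the right of (3.7) is $\lesssim\eta^2R$, and so $\|y_i/\ell_i+y_l/\ell_l\|\lesssim\eta$. Removing the components along $u_i$ and $u_l$, which are $\lesssim\delta$, gives

$$\|h_i+h_l\|\lesssim\eta,\qquad i<l\le j.\tag{3.14}$$

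Since $B_i<0$, (2.7), (2.10) and (3.9) imply

$$-h_i^Tg_{i+1}>t_i\chi_i\ge\tfrac14\|h_i\|\tau_i\chi_i\gtrsim\|h_i\|.$$

Since $B_j<0$, we also have $h_j^Tg_{j+1}<0$. Thus, by (3.13) and (3.14),

$$\|h_i\|\lesssim-h_i^Tg_{i+1}\le-(h_i+h_j)^Tg_{i+1}+h_j^T(g_{i+1}-g_{j+1})\lesssim\eta.$$

Using (3.14) again, we get $\|h_l\|\lesssim\eta$ for all $i<l\le j$. Consequently,

$$\sum_{l=i+1}^j\frac1{\tau_l^2}\gtrsim\frac{N\mu^2}{\eta^2}=\frac{\mu^2}{\delta}\ge a_1^{-3}\delta^2.$$

For small $a_1$, this contradicts (3.12).

*Proof of* (iii). By (ii), the steps that are not reversals form at most two consecutive runs. By (3.9) and (3.11), each such step increases $c_l$ by an amount $\gtrsim\mu^2/\delta$. So each run has length $\lesssim\delta^2/\mu^2$. Finally, $\delta^2/\mu^2\gtrsim1$ by (3.6). ∎

**Theorem 3.1** *Let Assumption 3.1 hold. Put $\gamma=4/3$ if Algorithm 2.1 uses (2.10), and $\gamma=1$ if it uses (2.14). If $F_0,\dots,F_k$ are nonzero, then*

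$$\sum_{l=0}^{k-1}c_l^2\gtrsim\mu^\gamma k.\tag{3.15}$$

*Proof* Consider first (2.10). Put $c_*=\min\{1/2,1/(2C_1)\}$ and $\delta_0=a_1\mu^{2/3}$. Call an index $l$ *large* if $c_l>c_*$. If $l$ is not large, then $\chi_l\ge c_l/2$ by (3.2), and (2.12) gives

$$c_{l+1}\ge\vartheta c_l.\tag{3.16}$$

The index $0$ is large. We may therefore divide $\{0,\dots,k-1\}$ into blocks, each consisting of one large index followed by a possibly empty interval $J$ of indices that are not large. Fix one block. We claim that

$$i,l\in J,\quad i\le l,\quad0<\delta\le\delta_0,\quad c_i\ge\delta\quad\Longrightarrow\quad c_l\ge\vartheta^2\delta.\tag{3.17}$$

Suppose not. Let $l$ be the first index after $i$ with $c_l<\vartheta^2\delta$, and let $i'$ be the last index before $l$ with $c_{i'}\ge\delta$. By (3.16), $c_{i'+1}\ge\vartheta\delta$, and all of $c_{i'+1},\dots,c_l$ lie in $[\vartheta^3\delta,\delta]$. By Lemma 3.4, this finite sequence decreases at most once. Hence (3.16) gives $c_l\ge\vartheta c_{i'+1}\ge\vartheta^2\delta$. This contradiction proves (3.17).

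For $l\in J$, let $M_l=\max\{c_i:i\in J,\ i\le l\}$. Take $\delta=2^{-j}\delta_0$ with an integer $j\ge0$. The indices with $\delta/2<M_l\le\delta$ are consecutive, and by (3.17) they satisfy

$$\vartheta^3\delta\le\vartheta^2\delta/2\le c_l\le\delta.$$

By Lemma 3.4(iii), their number is $\lesssim4^{-j}\delta_0^2/\mu^2$. Summing over $j$, the number $n_1$ of indices in $J$ with $M_l\le\delta_0$ satisfies $n_1\lesssim\mu^{-2/3}$.

The remaining $n_2$ indices of $J$ satisfy $c_l\ge\vartheta^2\delta_0$, again by (3.17). Since $\mu^{4/3}(1+n_1)\lesssim1$, the sum of $c_l^2$ over the block is at least

$$c_*^2+n_2\vartheta^4\delta_0^2\gtrsim\mu^{4/3}(1+n_1+n_2).$$

Adding over the blocks proves (3.15).

Now consider (2.14), and put $\mu'=\mu/(2+L)$. By (2.15) and (3.2),

$$c_{l+1}\ge(1-\mu')c_l-C_1c_l^2+\mu'\ge c_l-(C_1+1)c_l^2+\mu'/2.$$

Summing over $l<k$ and using $c_k\le1=c_0$ proves (3.15). ∎

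**Theorem 3.2** *Let Assumptions 3.1 and 3.2 hold, let Algorithm 2.1 use (2.10) or (2.14), and let $\gamma$ be as in Theorem 3.1. There is a constant $C$ such that, for every $k\ge1$ with $F_0,\dots,F_k$ nonzero,*

$$\|x_k-x^*\|\le\exp\left(-\frac{m\mu^\gamma k}{C}\right)\|x_0-x^*\|,\qquad\min_{l<k}\|F_l\|\le\frac{C\|x_0-x^*\|}{\mu^\gamma\sqrt k}.\tag{3.18}$$

*Proof* The first bound follows from the second term in (3.5), the inequality $1-x\le e^{-x}$, and (3.15).

Summing the first term in (3.5) gives $\sum_{l<k}c_l^4\|F_l\|^2\lesssim\|x_0-x^*\|^2$. By (3.15) and the Cauchy–Schwarz inequality, $\sum_{l<k}c_l^4\gtrsim\mu^{2\gamma}k$. This proves the second bound. ∎

## 4 Sharpness results

In this section, we show that a single linear problem attains both exponents. It is the damped rotation, a standard example in the theory of monotone operators.

**Problem 4.1** *Damped rotation.*

$$F(x)=\begin{pmatrix}m&-1\\1&m\end{pmatrix}x,\qquad x\in\mathbf R^2,\quad0\le m\le1.$$

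This mapping satisfies (1.2), it satisfies (2.1) with $L=\sqrt2$, and its only zero is $x^*=0$.

**Theorem 4.1** *There are $\mu_0>0$ and $C>0$, depending only on $\sigma$ and $\rho$, with the following property. Apply Algorithm 2.1 to Problem 4.1 with $0<\mu\le\mu_0$, any $\xi\ge0$, any $x_0\ne0$ and any parameters $t_k\ge0$. Then the algorithm is well defined, it never stops, and*

$$\log\frac{\|x_0\|}{\|x_k\|}\le C\left(1+(m\mu^\gamma+\mu^{2\gamma})k\right),\qquad k\ge0,\tag{4.1}$$

*with $\gamma=1$. If every $t_k$ satisfies the eigenvalue condition (2.9), then (4.1) holds with $\gamma=4/3$.*

*Proof* Identify $\mathbf R^2$ with the complex plane, so that $F(x)=(m+\mathrm i)x$. Take $\mu_0\le\sigma/4$. We show by induction that $F_k\neq0$ and

$$\|d_k\|\ge\|F_k\|,\qquad u_k=-g_ke^{\mathrm i\phi_k},\qquad0\le\phi_k<\pi/2.\tag{4.2}$$

This holds for $k=0$ with $\phi_0=0$. Assume it for $k$. Then Lemmas 2.1, 3.1 and 3.2 apply, with constants that depend only on $\sigma$ and $\rho$.

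*The projection step.* Put

$$c=\cos\phi_k=c_k,\quad S=\sin\phi_k,\quad\ell=\ell_k/\|F_k\|,\quad P=c-m\ell,\quad Q=S+\ell.$$

By (3.3), $\ell\le c/\sigma$, and hence $P\ge3c/4>0$. Direct calculation gives

$$F(z_k)=-\|F_k\|u_k(P-\mathrm iQ),\qquad\lambda_k=\frac{\ell P}{P^2+Q^2},\qquad x_{k+1}-z_k=\mathrm i\zeta F(z_k),$$

where $\zeta=\ell Q/(P^2+Q^2)$. Therefore

$$F_{k+1}=F(z_k)(1-\zeta+\mathrm im\zeta),\qquad1-\zeta=\frac{P^2+QS}{P^2+Q^2}.\tag{4.3}$$

We have $P^2+QS\ge9/16$, and $P^2+Q^2\asymp1$ by (3.1). Together with (3.4), this gives

$$1\lesssim\frac{\|F_{k+1}\|}{\|F_k\|}=\frac{\|x_{k+1}\|}{\|x_k\|}\le1.\tag{4.4}$$

It also follows from (4.3) that $u_k=-g_{k+1}e^{\mathrm i\psi_k}$, where

$$\psi_k=\arctan\frac QP-\arctan\frac{m\zeta}{1-\zeta}\in\left(-\frac\pi2,\frac\pi2\right).$$

On the other hand, (2.2) gives

$$F_{k+1}/F_k=1-\lambda_k(m+\mathrm i)\left(1-\ell(m+\mathrm i)e^{\mathrm i\phi_k}\right).$$

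Taking imaginary parts, we find

$$\frac{\|F_{k+1}\|}{\|F_k\|}\sin(\psi_k-\phi_k)=\lambda_k\left(1+\ell(1-m^2)S-2m\ell c\right)\ge\frac{\lambda_k}2.$$

Since $-\pi<\psi_k-\phi_k<\pi/2$, we conclude from (4.4) that

$$\phi_k+\lambda_k/2\le\psi_k<\pi/2.\tag{4.5}$$

As $\lambda_k\asymp\cos^2\phi_k$, this implies $\psi_k\gtrsim1$. After decreasing $\mu_0$, independently of $k$, we thus have $\tan\psi_k\ge\mu$.

*The new direction.* The secant correction vanishes, because

$$\varsigma_k/\|F_k\|^2=1-(P^2+Q^2)-\ell(c+P)\le(2m-1)\ell c<0.$$

Thus $r_k=\mu$, $h_k=\mathrm iu_k$ and $\tau_k=1/\mu$. Also $\chi_k=\cos\psi_k$ and $h_k^Tg_{k+1}=\sin\psi_k$. Formula (2.7) becomes

$$d_{k+1}=\|F_{k+1}\|u_k(B_k-\mathrm i\sin\psi_k),\qquad B_k=\frac{\sin\psi_k+t_k\cos\psi_k}{\mu}\ge\cos\psi_k.$$

Hence $\|d_{k+1}\|\ge\|F_{k+1}\|$ and $u_{k+1}=u_ke^{-\mathrm i\kappa_k}$, where

$$\kappa_k=\arctan(\sin\psi_k/B_k)\in(0,\psi_k].$$

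This proves (4.2) for $k+1$, with $\phi_{k+1}=\psi_k-\kappa_k$. Since (2.9) now reads $t_k>1/(4\mu)$, we also obtain

$$\kappa_k\le\mu\ \text{ always},\qquad\kappa_k\le\frac{4\mu^2}{\cos\psi_k}\ \text{ under (2.9)}.\tag{4.6}$$

*The angle recurrence.* Put $\theta_k=\pi/2-\phi_k$ and $\theta_k'=\pi/2-\psi_k$. Then $c_k=\sin\theta_k\asymp\theta_k$. By (4.5) and (3.1), there is a constant $b\le1/(2\pi)$ such that

$$0<\theta_k'\le\theta_k-2b\theta_k^2,\qquad\theta_{k+1}=\theta_k'+\kappa_k.$$

Let $\delta=(\mu/b)^{1/2}$ in the general case, and $\delta=(4\pi\mu^2/b)^{1/3}$ under (2.9). In both cases $\delta^2\asymp\mu^\gamma$ and $\delta\ge4\mu$. We claim that

$$\theta_k\ge\delta\quad\Longrightarrow\quad\theta_{k+1}\le\theta_k-b\theta_k^2.\tag{4.7}$$

In the general case, this follows from $\kappa_k\le\mu\le b\theta_k^2$. Under (2.9), there are two possibilities.

- If $\theta_k'\ge\theta_k/2$, then $\cos\psi_k=\sin\theta_k'\ge\theta_k/\pi$. So (4.6) gives $\kappa_k\le4\pi\mu^2/\theta_k\le b\theta_k^2$.
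- If $\theta_k'<\theta_k/2$, then $\theta_{k+1}\le\theta_k/2+\mu\le3\theta_k/4\le\theta_k-b\theta_k^2$.

This proves (4.7). Hence $1/\theta_{k+1}\ge1/\theta_k+b$ when $\theta_k\ge\delta$, while $\theta_{k+1}\le\delta+\mu\le2\delta$ when $\theta_k<\delta$. By induction,

$$c_k\le\theta_k\le\max\left\{2\delta,\frac1{b(k+1)}\right\}.\tag{4.8}$$

*The error.* For Problem 4.1, we have $F(z_k)^Tz_k=m\|z_k\|^2$ and $\|z_k\|\asymp\|F(z_k)\|\asymp\|x_k\|$. So (3.4) and (3.1) give

$$1-\|x_{k+1}\|^2/\|x_k\|^2\lesssim mc_k^2+c_k^4.$$

By the lower bound in (4.4), it follows that $\log(\|x_k\|/\|x_{k+1}\|)\lesssim mc_k^2+c_k^4$. Summing and using (4.8) proves (4.1). ∎

### 4.1 Comparison of the parameter choices

Fix $n\ge2$, $L\ge\sqrt2$, $\sigma$, $\rho$ and a rule for $t_k$. Let $N(m,\epsilon)$ be the supremum, over all $F$ satisfying (1.2) and (2.1) and over all $x_0$, of the first index $k$ with

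$$\|x_k-x^*\|\le\epsilon\|x_0-x^*\|.$$

We put $N(m,\epsilon)=\infty$ if the algorithm can fail to produce such an index.

**Corollary 4.1** *Let $\nu=0$ and $\xi\ge0$. For all sufficiently small $m>0$ and $\epsilon>0$, the bounds in Table 1 hold, with constants independent of $n$ and $\xi$.*

**Table 1** Worst-case number of iterations of Algorithm 2.1

| Rule for $t_k$ | $N(m,\epsilon)$ |
|---|---|
| Any rule (2.10), including (2.11) with $p>1/4$, $q\le0$ | $\asymp m^{-7/3}\log(1/\epsilon)$ |
| Any rule satisfying the eigenvalue condition (2.9) | $\gtrsim m^{-7/3}\log(1/\epsilon)$ |
| The rule (2.14) | $\asymp m^{-2}\log(1/\epsilon)$ |
| Any rule with $t_k\ge0$ | $\gtrsim m^{-2}\log(1/\epsilon)$ |

*Proof* Here $\mu=m$, and a continuous strongly monotone mapping has exactly one zero. The upper bounds follow from Theorem 3.2.

For the lower bounds, use Problem 4.1. If $n>2$, let $F$ multiply the remaining coordinates by $m$, and start these coordinates at zero. Since $m^{2\gamma}\le m^{1+\gamma}$, (4.1) shows that reaching accuracy $\epsilon$ requires

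$$\log(1/\epsilon)\le C(1+2m^{1+\gamma}k).$$

When $\log(1/\epsilon)\ge2C$, this gives $k\ge m^{-1-\gamma}\log(1/\epsilon)/(4C)$. ∎

*Remark 4.1* Let $m=0$, let $\nu>0$ be small, and use (2.10). By Theorem 3.2, a residual of at most $\epsilon\|x_0-x^*\|$ is reached in $O(\nu^{-8/3}\epsilon^{-2})$ iterations. By Theorem 4.1, the power $\nu^{-8/3}$ cannot be improved for any fixed small $\epsilon$.

*Remark 4.2* Suppose that $d_k=-F_k$ at every iteration. Then $c_k=1$, and (3.5) gives $O(m^{-1}\log(1/\epsilon))$ iterations. On Problem 4.1 it gives $O(\log(1/\epsilon))$, because $\|F_k\|\ge\|x_k\|$ there. The same orders hold if (2.10) is combined with a restart of fixed period. Such a safeguard therefore changes the order of the worst-case complexity.

## 5 Conclusion

We have found the exact dependence on $m$ of DL projection methods with trial-step secant pairs and the backtracking rule (2.5), for a fixed Lipschitz bound $L\ge\sqrt2$. The exponent is $7/3$ throughout the descent family with $p>1/4$ and $q\le0$. It cannot be lowered by the function-value correction (2.4), or by any other parameter that satisfies the eigenvalue condition. Without that condition, the best exponent for nonnegative parameters is $2$, and the rule (2.14) attains it.

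These are worst-case statements. The hard example is nearly skew-symmetric, so they do not conflict with the favourable experiments reported in [17]. Our upper bound does not cover the endpoint $p=1/4$, and the sharp exponent for gradient mappings remains to be determined.
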